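# The Best Possible Integrality Distance of Convex Relaxations for Structured Prediction

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A linear programming (LP) relaxation of *maximum a posteriori* (MAP) inference is usually judged by its integrality gap, the error in its objective value. London, Meshi and Weller [15] argued that prediction calls for a different measure, the *integrality distance*, which is the Manhattan distance between the relaxed and exact solutions. They bounded this distance by twice the relaxed hinge loss, and noted that their analysis applies to every outer bound on the marginal polytope.

This freedom raises a design question: *which outer bound has the smallest integrality distance?* A tighter relaxation always has a smaller gap, but the distance obeys no such ordering. It is not even clear that a good relaxation must be large, since it is not required to estimate the optimal value.

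In this paper, we answer the question for pairwise models with $n$ variables and $k$ labels. We show that every LP or semidefinite program (SDP) of size $2^{o(n)}$ has worst-case normalized distance at least $1-1/k-o(1)$, which is the distance achieved by ignoring the input and returning uniform marginals. The bound is unconditional, and it holds even for programs that are not outer bounds. We match it with a polynomial-size outer bound; for binary labels, the local polytope is itself optimal. We then show that the standard ways of tightening a relaxation are as bad as possible. The limiting worst-case distances are as follows.

| Feasible region | $k=2$ | $k\ge3$ |
|---|---|---|
| Best outer bound of size $2^{o(n)}$ | $1/2$ | $1-1/k$ |
| Local polytope | $1/2$ | $1$ |
| Any outer bound of size $2^{o(n)}$ inside the triplet relaxation | $1$ | $1$ |

The closest earlier lower bounds concern objective values [4, 11, 14]. The strongest, due to Kothari and Lin [10] and Pelleriti and Pokutta [17], show that SDPs approximating Max-3-XOR need size $2^{\tilde\Omega(n)}$ and $2^{\Omega(n)}$, respectively. These results assume that the program contains the integral solutions and nearly gets their optimal value right. Neither follows from a small integrality distance. For instance, adding to the marginal polytope a set supported on the edge coordinates can make the gap arbitrarily large without changing the predicted labels. Moreover, adding a summand to a polytope can reduce its size exponentially [2]. We use a value bound as one ingredient. Our main contribution is an argument that turns it into a sharp bound on the optimizer of an arbitrary program.

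Approximating NP witnesses in Hamming distance is known to be NP-hard [6, 22]. Our bounds have a different source, since the MAP states of our instances are easy to compute. Rodríguez-Heck et al. [19] showed that, under mild conditions, no inexact formulation of the stable set problem other than the edge relaxation is *persistent*. Our result on tightening is a quantitative relative of theirs, with a size bound in place of their structural conditions. In the other direction, Lang et al. [13] bound the distance from above on instances that are close to stable.

## 2 Preliminaries

We consider fully connected pairwise models on $n$ variables, with labels $\{0,\dots,k-1\}$ for a fixed $k\ge2$. A vector $\boldsymbol\mu$ has a *unary block* $\mu_v\in\mathbb R^k$ for each variable and an *edge block* $\mu_e\in\mathbb R^{k\times k}$ for each pair. Potential vectors $\boldsymbol\theta$ are indexed in the same way.

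We identify a labeling $\mathbf y$ with its indicator vector. The marginal polytope $\mathcal M$ is the convex hull of the labelings. The local polytope $\mathcal M_{\rm L}$ requires each edge block to be a distribution whose marginals are the unary blocks. The *triplet relaxation* also requires the blocks within every three variables to be the marginals of a joint distribution.

A *program* is a nonempty compact convex set $\mathcal P$ of vectors whose unary blocks are probability distributions. Nothing is assumed about the edge blocks. A program is an *outer bound* if $\mathcal M\subseteq\mathcal P$.

A convex set has *size* at most $N$ if it is an affine image of an affine slice of the cone of $N\times N$ positive semidefinite (PSD) matrices. This includes every polytope described by $N$ inequalities, with any number of auxiliary variables and equations. Taking affine images and adding equations do not increase the size, and adding an inequality increases it by at most one.

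Let $\boldsymbol\mu_{\mathcal P}(\boldsymbol\theta)$ be a maximizer of $\boldsymbol\theta\cdot\boldsymbol\mu$ over $\mathcal P$. Our results hold for every deterministic tie-breaking rule. As in [15], we measure distance on the unary blocks:

$$D_1(\boldsymbol\mu,\mathbf y)\triangleq\frac1{2n}\|\boldsymbol\mu_{\rm u}-\mathbf y_{\rm u}\|_1=1-\frac1n\sum_v\mu_v(y_v).\tag{1}$$

The *worst-case integrality distance* is

$$\Delta(\mathcal P)\triangleq\sup_{\boldsymbol\theta}D_1\big(\boldsymbol\mu_{\mathcal P}(\boldsymbol\theta),\boldsymbol\mu_{\rm I}(\boldsymbol\theta)\big),$$

where $\boldsymbol\theta$ ranges over the potentials that have a unique MAP state, $\boldsymbol\mu_{\rm I}(\boldsymbol\theta)$.

## 3 Minimax Bound

Our main theorem gives a single input distribution that defeats all small programs. Only the unary potentials depend on the input.

**Theorem 1.** *For every $k\ge2$ and $\epsilon\in(0,1)$, there is a $c>0$ such that the following holds for all sufficiently large $n$. There are potentials $\boldsymbol\theta^0$ and a finitely supported distribution $\mathbb D$ over unary potentials $\mathbf x$ such that $\boldsymbol\theta^0+\mathbf x$ always has a unique MAP state, $\mathbf y(\mathbf x)$. Further, every program $\mathcal P$ of size at most $2^{cn}$ and every vector $\boldsymbol\theta'$ satisfy*

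$$\mathop{\mathbb E}_{\mathbf x\sim\mathbb D}\Big[D_1\big(\boldsymbol\mu_{\mathcal P}(\boldsymbol\theta'+\mathbf x),\,\mathbf y(\mathbf x)\big)\Big]\ge1-\frac1k-\epsilon.\tag{2}$$

With $\boldsymbol\theta'=\boldsymbol\theta^0$, the left side is the expected integrality distance. Allowing any $\boldsymbol\theta'$ shows that retuning the fixed potentials for the relaxation does not help. The size bound is optimal up to the value of $c$, since $\mathcal M$ has size at most $k^n$.

The proof (Appendix A.1) divides the low-penalty labelings into $T$ families that occupy orthogonal directions. The input consists of a weak signal, which selects a labeling in family $\tau$, and distracting potentials aimed at the earlier families. True labelings gain almost nothing from the distractions. Suppose a small program follows the weak signal. Then its near-optimal set contains points correlated with the labelings of family $\tau$, which forces it to contain spurious points that profit from the next distraction. Its optimal value must therefore grow linearly in $T$, whereas orthogonality limits the growth to $O(\sqrt T)$.

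The constant in Theorem 1 is attained by an outer bound, which we obtain by *loosening* the local polytope. Let $\mathcal M_\star$ consist of all $\boldsymbol\nu+\boldsymbol\xi$ such that $\boldsymbol\nu\in\mathcal M_{\rm L}$, the unary blocks of $\boldsymbol\xi$ vanish, and, for each edge $e=\{u,v\}$, the entries of $\xi_e$ sum to zero and

$$\tfrac12\|\xi_e\|_1\le2k\,\big(2-\|\nu_u\|_\infty-\|\nu_v\|_\infty\big).\tag{3}$$

This is an LP outer bound of size $O(k^2n^2)$. Its only points with integral unary blocks are the labelings.

**Theorem 2.** *For every $k$ and $n$, $\Delta(\mathcal M_\star)\le1-1/k$. If $k=2$, then also $\Delta(\mathcal M_{\rm L})\le1/2$.*

The proof is in Appendix A.2; the second claim is a restatement of classical persistence [9]. Together, the two theorems determine the minimax distance.

**Corollary 1.** *If $N(n)=2^{o(n)}$ is at least the size of $\mathcal M_\star$, then the infimum of $\Delta(\mathcal P)$ over outer bounds of size at most $N(n)$ tends to $1-1/k$. For $k=2$, the local polytope attains this limit.*

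## 4 Tightening the Local Polytope

Relaxations used in practice usually lie inside the local polytope. Call an outer bound *consistent* if it is contained in $\mathcal M_{\rm L}$ when $k\ge3$, or in the triplet relaxation when $k=2$. Such relaxations can do much worse than uniform guessing.

**Theorem 3.** *For every $k\ge2$, there is a constant $C$ with the following property. For all $n$ and $N$, there is a distribution over potentials with unique MAP states such that every consistent outer bound $\mathcal P$ of size at most $N$ satisfies*

$$\mathop{\mathbb E}_{\boldsymbol\theta}\Big[D_1\big(\boldsymbol\mu_{\mathcal P}(\boldsymbol\theta),\boldsymbol\mu_{\rm I}(\boldsymbol\theta)\big)\Big]\ge1-\frac{C\log(2nN)}{n}.\tag{4}$$

The proof is in Appendix A.3. For a polynomial-size relaxation, the mass on the correct labels, summed over all $n$ variables, is thus $O(\log n)$. In binary models, adding triplet constraints raises the worst-case distance from at most $1/2$ to $1-O(\log n/n)$. No further tightening of subexponential size, linear or semidefinite, brings the limit below $1$.

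## 5 Consequences for Max-margin Training

The guarantee of [15] is useful when training finds weights with small relaxed hinge loss. Kulesza and Pereira [12] showed that data separable under exact inference need not be separable under the local polytope. One might hope to repair this by choosing another relaxation, but Theorem 1 rules that out.

Label each input $\mathbf x\sim\mathbb D$ by $\mathbf y(\mathbf x)$. Consider the linear model with weights $\mathbf w=(w_0,\boldsymbol\theta')$ and potentials $w_0\mathbf x+\boldsymbol\theta'$, which learns the scale of the input and every fixed potential. Its hinge loss over $\mathcal P$ is

$$L_{\rm h}^{\mathcal P}(\mathbf w,\mathbf x)\triangleq\max_{\boldsymbol\mu\in\mathcal P}\;D_1(\boldsymbol\mu,\mathbf y(\mathbf x))+(w_0\mathbf x+\boldsymbol\theta')\cdot(\boldsymbol\mu-\mathbf y(\mathbf x)).$$

**Corollary 2.** *In the setting of Theorem 1, some $\mathbf w$ has $\mathbb E[L_{\rm h}^{\mathcal M}(\mathbf w,\mathbf x)]=0$. However, every outer bound $\mathcal P$ of size at most $2^{cn}$ and every $\mathbf w$ have $\mathbb E[L_{\rm h}^{\mathcal P}(\mathbf w,\mathbf x)]\ge1-1/k-\epsilon$.*

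The proof is in Appendix A.4. The conclusion holds even if the relaxation and the weights are chosen together, with full knowledge of $\mathbb D$.

## 6 Rounding the Relaxed Solution

If each label is sampled from its unary block, the expected normalized Hamming error equals $D_1$. Theorems 1 and 3 therefore apply unchanged to randomized rounding.

Now consider rounding each block to a label of largest mass. This can return $y_v$ only if $\mu_v(y_v)\ge1/k$. In the setting of Theorem 3, it therefore labels at most $kC\log(2nN)$ variables correctly in expectation. Theorem 1, in its full generality, does not extend to this rounding.

**Proposition 1.** *For the distribution constructed in Theorem 1, there is a program, given by a polynomial-size LP, whose solution for $\boldsymbol\theta^0+\mathbf x$ always rounds to $\mathbf y(\mathbf x)$.*

The proof is in Appendix A.5. London et al. bounded the rounding error by $k$ times the integrality distance. Proposition 1 shows that there is no converse for general programs. On these inputs, a small program can rank every correct label first, but no small program can give the correct labels an average mass above $1/k+\epsilon$.

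## 7 Discussion

We have shown that the best worst-case integrality distance at subexponential size tends to $1-1/k$, and that it is attained by loose relaxations. The gap and the distance can therefore rank relaxations in opposite orders. A guarantee below $1-1/k$ must use a property of the model or data, such as small hinge loss [15] or stability [13].

Our instances are engineered, and the constant $c$ is very small. We also assume that the feasible region is fixed before the input is seen. Cutting-plane methods are covered only when their output is optimal for some fixed small relaxation. It remains open how quickly the minimax distance of polynomial-size programs approaches its limit.

## References

[1] M. Bellare, O. Goldreich, and M. Sudan. Free bits, PCPs, and nonapproximability: Towards tight results. *SIAM Journal on Computing*, 1998.

[2] A. Black, C. Hertrich, S. Kober, and G. Loho. Two linear programs are better than one. arXiv:2610.15909, 2026.

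[3] J. Briët, D. Dadush, and S. Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. *Mathematical Programming*, 2015.

[4] S. Chan, J. Lee, P. Raghavendra, and D. Steurer. Approximate constraint satisfaction requires large LP relaxations. *Journal of the ACM*, 2016.

[5] J. Desmet, M. De Maeyer, B. Hazes, and I. Lasters. The dead-end elimination theorem and its use in protein side-chain positioning. *Nature*, 1992.

[6] U. Feige, M. Langberg, and K. Nissim. On the hardness of approximating NP witnesses. In *APPROX*, 2000.

[7] J. Gouveia, P. Parrilo, and R. Thomas. Lifts of convex sets and cone factorizations. *Mathematics of Operations Research*, 2013.

[8] D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoretical Computer Science*, 2001.

[9] P. Hammer, P. Hansen, and B. Simeone. Roof duality, complementation and persistency in quadratic 0–1 optimization. *Mathematical Programming*, 1984.

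[10] P. Kothari and A. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.

[11] P. Kothari, R. Meka, and P. Raghavendra. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. In *Symposium on Theory of Computing*, 2017.

[12] A. Kulesza and F. Pereira. Structured learning with approximate inference. In *Neural Information Processing Systems*, 2007.

[13] H. Lang, A. Reddy, D. Sontag, and A. Vijayaraghavan. Beyond perturbation stability: LP recovery guarantees for MAP inference on noisy stable instances. In *Artificial Intelligence and Statistics*, 2021.

[14] J. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. In *Symposium on Theory of Computing*, 2015.

[15] B. London, O. Meshi, and A. Weller. Bounding the integrality distance of LP relaxations for structured prediction. In *NIPS Workshop on Optimization for Machine Learning*, 2016.

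[16] M. Padberg. The Boolean quadric polytope: Some characteristics, facets and relatives. *Mathematical Programming*, 1989.

[17] N. Pelleriti and S. Pokutta. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.

[18] R. Powers and E. Størmer. Free states of the canonical anticommutation relations. *Communications in Mathematical Physics*, 1970.

[19] E. Rodríguez-Heck, K. Stickler, M. Walter, and S. Weltge. Persistency of linear programming relaxations for the stable set problem. arXiv:1911.01478, 2019.

[20] I. Rosenberg. Reduction of bivalent maximization to the quadratic case. *Cahiers du Centre d'Études de Recherche Opérationnelle*, 1975.

[21] G. Schoenebeck. Linear level Lasserre lower bounds for certain k-CSPs. In *Foundations of Computer Science*, 2008.

[22] D. Sheldon and N. Young. Hamming approximation of NP witnesses. *Theory of Computing*, 2013.

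## A Supplemental Material

Throughout, $[m]=\{1,\dots,m\}$ and $\chi_U(u)=\prod_{j\in U}u_j$. Matrix norms and inner products are Frobenius.

### A.1 Proof of Theorem 1

We need three lemmas. The first two establish an averaged bound on objective values, of the same kind as those in [10, 17]. We include a short proof of the form we need. It follows the planting and pseudo-expectation scheme of [14] and, like [10], factors a PSD-valued function exactly.

**Lemma 1.** *Let $\kappa\ge1$, let $b\ge\kappa^4$ be an integer, and let $F$ map $\{\pm1\}^{m\times b}$ to $r\times r$ PSD matrices. For each $i\in[b]^m$, there is a PSD matrix $Z_i$, with $r\times r$ blocks indexed by $U,U'\subseteq[m]$, such that*

$$\mathop{\mathbb E}_z\big[F(z)\mid z_{j,i_j}=u_j\ \forall j\big]=\sum_{U,U'}\kappa^{-|U|-|U'|}\chi_{U\triangle U'}(u)\,Z_i[U,U']\tag{5}$$

*for all $u\in\{\pm1\}^m$. Moreover, $\mathbb E_i\|Z_i\|^2\le2^m\,\mathbb E_z\|F(z)\|^2$. Here $z$ and $i$ are uniform.*

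*Proof.* We use induction on $m$, for all $r$ at once. The case $m=0$ is trivial. Write $z=(z_1,z')$, where $z_1$ is the first row, and fix $z'$. Let $A=\mathbb E_{z_1}F$ and $B_p=\mathbb E_{z_1}[z_{1,p}F]$. The mean of $F$ given $z_{1,p}=u_1$ is $A+u_1B_p$, so $A\pm B_p\succeq0$. By Bessel's inequality,

$$\|A\|^2+\sum_{p=1}^b\|B_p\|^2\le\mathbb E_{z_1}\|F\|^2.\tag{6}$$

For a given $p$, define symmetric $X,Y$ by $X\pm Y=(A\pm B_p)^{1/2}$. Then $X^2+Y^2=A$ and $XY+YX=B_p$.

We bound $Y^2$ as in [18]. Let $v$ be a unit eigenvector of $Y$ with eigenvalue $\omega$. Since $X\pm Y\succeq0$, we have $v^\top Xv\ge|\omega|$, and so $|v^\top B_pv|=2|\omega|\,v^\top Xv\ge2\omega^2$. Summing squares over an eigenbasis gives $\|Y^2\|\le\|B_p\|/2$.

Define the $2r\times2r$ PSD matrix $F^{(p)}(z')=[X\ \ \kappa Y]^\top[X\ \ \kappa Y]$. Its blocks satisfy

$$A+u_1B_p=\sum_{a,a'\in\{0,1\}}(u_1/\kappa)^{a+a'}F^{(p)}(z')[a,a'].\tag{7}$$

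Also, $\|F^{(p)}\|=\|X^2+\kappa^2Y^2\|\le\|A\|+\kappa^2\|B_p\|$. By Equation 6 and $b\ge\kappa^4$,

$$\mathbb E_p\|F^{(p)}\|^2\le2\|A\|^2+\frac{2\kappa^4}b\sum_p\|B_p\|^2\le2\,\mathbb E_{z_1}\|F\|^2.$$

Apply the induction hypothesis to $F^{(i_1)}$ with indices $(i_2,\dots,i_m)$. Split each $2r\times2r$ block of the result into four, according to whether $1\in U$ and whether $1\in U'$. Equation 7 then gives Equation 5, and the last display gives the norm bound. □

**Lemma 2.** *For every $\eta\in(0,1)$, there are integers $b,J$ and a finite set $\Sigma$ such that, for all large $m$, the following objects exist:*

- *a set $\mathcal S$ of $Jm$ sites;*
- *for each site $s$, a map $c_s:\{\pm1\}^{m\times b}\to\Sigma$ that depends on $O_\eta(1)$ bits;*
- *a distribution over tests $q$, each of which is a set of $m$ pairs in $\mathcal S\times\Sigma$.*

*With $q(p)\triangleq\frac1m\sum_{(s,\sigma)\in q}p_{s,\sigma}$, they have two properties.*

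*(a) For every $z$ and $q$, at most $\eta m$ pairs $(s,\sigma)\in q$ have $c_s(z)=\sigma$.*

*(b) Let $K\subseteq[0,1]^{\mathcal S\times\Sigma}$ be a compact convex set of size at most $N$, and choose any $p^z\in K$ for each $z$. Then, for uniform $z$ and $s$,*

$$\mathop{\mathbb E}_q\max_{p\in K}q(p)\ge\mathop{\mathbb E}_{z,s}\big[p^z_{s,c_s(z)}\big]-2^{1-m}\big(N+Jm|\Sigma|\big).$$

*Proof.* Let $\ell=\lceil3/\eta\rceil$. Draw $\ell m$ independent equations $\chi_V(u)=\beta$ on $u\in\{\pm1\}^m$, each with a uniform triple $V$ and a uniform sign $\beta$.

We use the theorem of Grigoriev [8] and Schoenebeck [21], which states that there is an $\alpha=\alpha(\ell)\in(0,1/2)$ for which the following holds with probability $1-o(1)$. For $d=\lfloor\alpha m\rfloor$, there are unit vectors $(v_U)_{|U|\le d}$ whose inner products $\langle v_U,v_{U'}\rangle=\lambda(U\triangle U')$ depend only on the symmetric difference, and $\lambda(V)=\beta$ for every equation. Set $\lambda(U)=0$ for $|U|>2d$.

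Group the equations into $m$ blocks of $\ell$, and write $(V_{e,l},\beta_{e,l})_{l\le\ell}$ for block $e$. The probability that some $u$ satisfies more than $\eta m$ entire blocks is at most $2^m\cdot2^m\cdot2^{-\ell\eta m}\le2^{-m}$. Fix a system for which this does not happen and the vectors exist.

*Sites and tests.* Let $\kappa=8^{1/\alpha}$, $b=\lceil\kappa^4\rceil$, $J=b^{3\ell}$ and $\Sigma=\{\pm1\}^\ell$. For each block $e$, choose a set $V_e$ of exactly $3\ell$ variables containing those of the block. A site is a pair $s=(e,\iota)$ with $\iota\in[b]^{V_e}$, and

$$c_s(z)=\Big(\prod_{j\in V_{e,l}}z_{j,\iota_j}\Big)_{l\le\ell}.$$

A test is indexed by independent uniform $i\in[b]^m$ and $\zeta\in\{\pm1\}^m$. Its pairs, one for each block, are

$$s_e=(e,i|_{V_e}),\qquad\sigma_e=\big(\beta_{e,l}\,\chi_{V_{e,l}}(\zeta)\big)_{l\le\ell}.$$

We have $c_{s_e}(z)=\sigma_e$ exactly when the assignment $(\zeta_jz_{j,i_j})_j$ satisfies block $e$. This proves (a).

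*A signed expectation.* For a function $f$ of $z$, define

$$\tilde{\mathbb E}_qf\triangleq\sum_{U\subseteq[m]}\lambda(U)\chi_U(\zeta)\,\mathbb E_z\Big[f(z)\prod_{j\in U}z_{j,i_j}\Big].$$

Then $\tilde{\mathbb E}_q1=1$. Also, $\mathbb E_\zeta\tilde{\mathbb E}_qf=\mathbb E_zf$ whenever $f$ does not depend on $\zeta$.

For each equation, $v_V=\beta v_\emptyset$, and hence $\lambda(V\triangle U)=\beta\lambda(U)$ for $|U|\le d$. The indicator that block $e$ is satisfied is $\prod_l(1+\beta_{e,l}\chi_{V_{e,l}})/2$. Expanding this product shows that $\tilde{\mathbb E}_q\mathbf 1[c_{s_e}(z)=\sigma_e]=1$ once $d\ge3\ell$.

Let $g_q=\max_{p\in K}q(p)$, and define

$$\Gamma(q,z)\triangleq g_q-\frac1m\sum_ep^z_{s_e,c_{s_e}(z)}+\frac1m\sum_e\mathbf 1[c_{s_e}(z)\ne\sigma_e].$$

Note that $\Gamma\le2$. The middle term does not depend on $\zeta$, and $s_e$ is uniform among the sites of block $e$. Therefore

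$$\mathbb E_q\tilde{\mathbb E}_q\Gamma(q,\cdot)=\mathbb E_qg_q-\mathbb E_{z,s}\big[p^z_{s,c_s(z)}\big].\tag{8}$$

It remains to bound the left side from below.

*Factoring $\Gamma$.* We can write

$$\Gamma(q,z)=\big(g_q-q(p^z)\big)+\frac1m\sum_{(s,\sigma)\in q}\Big(p^z_{s,\sigma}-p^z_{s,c_s(z)}+\mathbf 1[c_s(z)\ne\sigma]\Big).$$

The first term factors by the standard argument [7]. Write $K$ as the image of a slice of the PSD cone under an affine map $\pi$. Pass to the smallest face of the cone containing the slice, so that strong duality holds. A dual optimum is then a PSD matrix whose inner product with each feasible $X$ equals $g_q-q(\pi(X))$. Take $X$ to be a preimage of $p^z$.

Each summand of the second term is nonnegative and depends only on $(s,\sigma,z)$. This term is therefore an inner product of nonnegative diagonal matrices of order $Jm|\Sigma|$, one depending on $q$ and one on $z$. Thus

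$$\Gamma(q,z)=\langle G_q,F(z)\rangle$$

for PSD matrices of order at most $r=N+Jm|\Sigma|$.

We rescale the factors, in the spirit of [3]. Restrict them to the span of the ranges of the $G_q$. Choose $\bar G\in\operatorname{conv}\{G_q\}$ of maximum determinant, and replace $G_q$ and $F$ by $\bar G^{-1/2}G_q\bar G^{-1/2}$ and $\bar G^{1/2}F\bar G^{1/2}$. The identity now maximizes the determinant, so first-order optimality gives $\operatorname{tr}G_q\le r$. Since the identity is a convex combination of the $G_q$, we also have $\operatorname{tr}F(z)\le2$. Hence $\|G_q\|\le r$ and $\|F(z)\|\le2$.

*Applying Lemma 1.* By Equation 5,

$$\tilde{\mathbb E}_q\Gamma(q,\cdot)=\sum_{U,U'}\kappa^{-|U|-|U'|}\chi_U(\zeta)\chi_{U'}(\zeta)\,\lambda(U\triangle U')\,\big\langle G_q,Z_i[U,U']\big\rangle.$$

For $|U|,|U'|\le d$, the coefficients form the Gram matrix of the vectors $\kappa^{-|U|}\chi_U(\zeta)v_U$. The matrix $(\langle G_q,Z_i[U,U']\rangle)_{U,U'}$ is also PSD, so these terms have a nonnegative sum.

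There are at most $4^m$ other terms, each with a coefficient of magnitude at most $\kappa^{-\alpha m}=8^{-m}$. By Cauchy–Schwarz, their sum is at least $-8^{-m}2^mr\|Z_i\|$. Lemma 1 gives $\mathbb E_i\|Z_i\|\le2\cdot2^{m/2}$. The left side of Equation 8 is therefore at least $-2^{1-m}r$, which proves (b). □

The third lemma is a routine encoding of circuits by penalties.

**Lemma 3.** *Given a circuit of AND and NOT gates, there are pairwise potentials $\boldsymbol\Pi$, on one variable per wire and at most one more per gate, with the following properties. On labelings, $\boldsymbol\Pi$ takes nonnegative integer values. The labelings of value zero correspond bijectively to the circuit's inputs, and give each wire its correct value. Finally, $\boldsymbol\Pi$ is a sum of terms that are each nonnegative on every consistent outer bound.*

*Proof.* Charge $1$ for each wire with a label outside $\{0,1\}$, and for each NOT gate whose input and output agree. Now consider an AND gate with inputs $y_1,y_2$ and output $y_3$.

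If $k=2$, use Rosenberg's penalty [20],

$$y_1y_2-2y_1y_3-2y_2y_3+3y_3.$$

It is zero when $y_3=y_1y_2$ and a positive integer otherwise. As a nonnegative function of three variables, it is nonnegative on the triplet relaxation.

If $k\ge3$, add a variable $j$, and charge $1$ if $j\notin\{0,1,2\}$. Let $j=0$ require $y_1=y_3=0$, let $j=1$ require $y_1=1$ and $y_2=y_3=0$, and let $j=2$ require $y_1=y_2=y_3=1$. Charge $1$ for each violated requirement, on the edge joining $j$ to the wire concerned. Each $(y_1,y_2)$ has exactly one extension of cost zero, and all coefficients are nonnegative. □

We now prove Theorem 1. Let $\eta=\epsilon/6$, take $b,J,\Sigma$ from Lemma 2, and let $T=\lceil J/\eta^2\rceil$.

**The model.** The circuit's inputs are a message $z\in\{\pm1\}^{m\times b}$, with signs stored as the labels $0$ and $1$, and $T$ flags. Let $t\in[T]$ be the index of the flag that is on, or $t=0$ if none is.

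Let $\mathcal A$ be the set of all maps $a:\{0,\dots,T\}\times\Sigma\to\{0,\dots,k-1\}$. For each site $s$, map $a$ and label $l$, the circuit has a wire indicating whether $a(t,c_s(z))=l$. (When several flags are on, these wires may behave arbitrarily.) Each such wire depends on a bounded number of inputs, so Lemma 3 uses at most $C_1m$ variables, where $C_1=C_1(k,\eta)$.

Add an *output variable* $(s,a,\rho)$ for each $s\in\mathcal S$, $a\in\mathcal A$ and $\rho\in[R]$. These variables will carry $R$ copies of the long code [1] of $(t,c_s(z))$. Set

$$m=\big\lfloor n/(C_1+J|\mathcal A|R)\big\rfloor,$$

and pad the model to $n$ variables. Since $C_1$ does not depend on $R$, we can choose a constant $R$ so that at least $(1-\eta)n$ variables are outputs for all large $n$.

Extend $\boldsymbol\Pi$ by charging $1$ in each of the following cases:

- two flags are both on;
- an output has label $l$ while its wire for $l$ is $0$;
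- a padding variable has a nonzero label.

The first two charges are edge potentials. The labelings of penalty zero are now $\mathbf y^{t,z}$, for $0\le t\le T$ and any $z$, and $\mathbf y^{t,z}$ gives output $(s,a,\rho)$ the label $a(t,c_s(z))$. Let $\boldsymbol\theta^0=-(T+1)\boldsymbol\Pi$.

**Orthogonality.** For a point $\boldsymbol\mu$ of any program, define

$$p^t_{s,\sigma}(\boldsymbol\mu)\triangleq\mathop{\mathbb E}_{a,\rho}\big[\mu_{(s,a,\rho)}(a(t,\sigma))\big]\in[0,1],$$

with $a$ and $\rho$ uniform.

Consider $\mathbb R^k$-valued functions of $(a,\rho)$, with the averaged Euclidean inner product. The values of a uniform $a$ are independent and uniform. Hence the functions $\mathbf e_{a(t,\sigma)}-\frac1k\mathbf 1$, indexed by $(t,\sigma)$, are orthogonal, and each has norm at most $1$. The function $\mu_{(s,a,\rho)}$ also has norm at most $1$. By Bessel's inequality, every site satisfies

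$$\sum_{t,\sigma}\Big(p^t_{s,\sigma}(\boldsymbol\mu)-\frac1k\Big)^2\le1.\tag{9}$$

For $t\in[T]$ and a test $q$, define unary potentials $\boldsymbol\psi_{t,q}$ on the outputs by

$$\boldsymbol\psi_{t,q}\cdot\boldsymbol\mu=q\big(p^t(\boldsymbol\mu)\big)-\frac1k.$$

The constant can be absorbed because unary blocks sum to one.

At a labeling $\mathbf y^{t',z}$, the quantity $p^t_{s,\sigma}$ equals $1$ if $(t,\sigma)=(t',c_s(z))$, and $1/k$ otherwise. By Lemma 2(a),

$$\boldsymbol\psi_{t,q}\cdot\mathbf y^{t',z}=0\quad(t'\ne t),\qquad 0\le\boldsymbol\psi_{t,q}\cdot\mathbf y^{t,z}\le\eta.\tag{10}$$

**The input distribution.** Draw a uniform $\tau\in[T]$, a uniform message $z$, and tests $q_1,\dots,q_T$, all independently. Let $\boldsymbol\Psi_j=\sum_{t=1}^j\boldsymbol\psi_{t,q_t}$. Define the signal $\boldsymbol\gamma_{\tau,z}$ by

$$\boldsymbol\gamma_{\tau,z}\cdot\boldsymbol\mu=2\eta\,\mu_{\text{flag }\tau}(1)+\frac\eta{mb}\sum_{\text{message bits }j}\mu_j(z_j).$$

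This value lies in $[0,3\eta]$ on every program. The input is

$$\mathbf x=\boldsymbol\Psi_{\tau-1}+\boldsymbol\gamma_{\tau,z}.$$

By Equation 10, the labeling $\mathbf y^{\tau,z}$ scores $3\eta$ under $\boldsymbol\theta^0+\mathbf x$, and $\mathbf y^{\tau,z'}$ scores less for $z'\ne z$. For $t\ne\tau$, the labeling $\mathbf y^{t,z'}$ scores at most $2\eta$. A labeling with positive penalty scores at most $(T-1)+3\eta-(T+1)<0$. The unique MAP state is therefore $\mathbf y(\mathbf x)=\mathbf y^{\tau,z}$.

**Accuracy forces the optimal value to grow.** Fix $\boldsymbol\theta'$ and a program $\mathcal P$ of size at most $2^{m/2}$. Since $m=\Theta(n)$, this covers size $2^{cn}$ for a suitable $c>0$. Let

$$h(\boldsymbol\Psi)\triangleq\max_{\boldsymbol\mu\in\mathcal P}\,(\boldsymbol\theta'+\boldsymbol\Psi)\cdot\boldsymbol\mu.$$

Condition on $\tau$ and $q_1,\dots,q_{\tau-1}$, and consider the near-optimal set

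$$\mathcal P'=\big\{\boldsymbol\mu\in\mathcal P:(\boldsymbol\theta'+\boldsymbol\Psi_{\tau-1})\cdot\boldsymbol\mu\ge h(\boldsymbol\Psi_{\tau-1})-3\eta\big\}.$$

It has size at most $2^{m/2}+1$. Because the signal takes values in $[0,3\eta]$, the relaxed solution $\boldsymbol\mu^z=\boldsymbol\mu_{\mathcal P}(\boldsymbol\theta'+\mathbf x)$ lies in $\mathcal P'$ for every $z$. Neither $\mathcal P'$ nor $\boldsymbol\mu^z$ depends on $q_\tau$.

Restricting the maximum to $\mathcal P'$ gives

$$h(\boldsymbol\Psi_\tau)\ge h(\boldsymbol\Psi_{\tau-1})-3\eta+\max_{\boldsymbol\mu\in\mathcal P'}q_\tau\big(p^\tau(\boldsymbol\mu)\big)-\frac1k.$$

Apply Lemma 2(b) to $K=p^\tau(\mathcal P')$ and the points $p^\tau(\boldsymbol\mu^z)$. Its error term is at most $\eta$ for large $m$. The quantity $\mathbb E_s\,p^\tau_{s,c_s(z)}(\boldsymbol\mu^z)$ is exactly the mass that $\boldsymbol\mu^z$ puts on the MAP label, averaged over the outputs. Let $A_\tau$ be its expectation given $\tau$ alone. Averaging over the earlier tests, we obtain, for each $\tau\in[T]$,

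$$\mathbb E\,h(\boldsymbol\Psi_\tau)-\mathbb E\,h(\boldsymbol\Psi_{\tau-1})\ge A_\tau-\frac1k-4\eta.\tag{11}$$

**Orthogonality limits the growth.** The quantity $m\,\boldsymbol\Psi_T\cdot\boldsymbol\mu$ is the sum of $p^t_{s,\sigma}(\boldsymbol\mu)-1/k$ over $Tm$ distinct triples $(t,s,\sigma)$. Summing Equation 9 over the $Jm$ sites and applying Cauchy–Schwarz gives

$$h(\boldsymbol\Psi_T)-h(\mathbf 0)\le\max_{\boldsymbol\mu\in\mathcal P}\boldsymbol\Psi_T\cdot\boldsymbol\mu\le\frac1m\sqrt{Tm}\sqrt{Jm}=\sqrt{TJ}\le\eta T.$$

Summing Equation 11 over $\tau$ now yields $\frac1T\sum_\tau A_\tau\le1/k+5\eta$. At most $\eta n$ variables are not outputs, so Equation 1 gives

$$\mathbb E[D_1]\ge1-\frac1k-6\eta=1-\frac1k-\epsilon.\qquad\square$$

### A.2 Proof of Theorem 2

Let $\mathbf y$ be the unique MAP state of $\boldsymbol\theta$. Write $o_e=\max\theta_e-\min\theta_e$ and $O_v=\sum_{e\ni v}o_e$. Changing one label of $\mathbf y$ strictly lowers the score. As in dead-end elimination [5], it follows that

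$$\theta_v(l)-\theta_v(y_v)<O_v\qquad\text{for all }l\ne y_v.\tag{12}$$

Maximizing over $\boldsymbol\xi$ subject to Equation 3 shows that, at any optimum over $\mathcal M_\star$, the component $\boldsymbol\nu$ maximizes

$$f(\boldsymbol\nu)=\boldsymbol\theta\cdot\boldsymbol\nu+2k\sum_vO_v\big(1-\|\nu_v\|_\infty\big)$$

over $\mathcal M_{\rm L}$.

Let $B$ be the set of labels of largest mass in $\nu_v$, and suppose that $y_v\notin B$. For each $l\in B$, move a small mass $\delta$ from $l$ to $y_v$. In each incident edge block, move a fraction $\delta/\nu_v(l)$ of row $l$ to row $y_v$. The result stays in $\mathcal M_{\rm L}$, and no other unary block changes.

For each $l$, the edge terms lose at most $\delta O_v$. By Equation 12, the unary term loses strictly less than $\delta O_v$. Meanwhile, $\|\nu_v\|_\infty$ falls by $\delta$. Thus $f$ increases by more than $2(k-|B|)\delta O_v\ge0$, a contradiction. Hence $y_v\in B$, so $\nu_v(y_v)\ge1/k$ for every $v$, and Equation 1 gives the first claim.

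For $k=2$, every vertex of $\mathcal M_{\rm L}$ is half-integral [16], and the integral unary blocks of an optimal vertex agree with some MAP state [9]. Since $\mathbf y$ is unique, every optimal vertex has $\mu_v(y_v)\ge1/2$ for all $v$. By convexity, so does every optimal point. □

### A.3 Proof of Theorem 3

Apply Lemma 2 with $\eta=1/2$, and choose $m=O(\log(2nN))$ large enough that its error term is at most $1/n$. Consider a circuit whose inputs are a message $z$ and a *switch*. For each $(s,\sigma)$, it has a wire $\omega_{s,\sigma}$ that equals $1$ exactly when the switch is $1$ and $c_s(z)\ne\sigma$. Lemma 3 encodes it with at most $C_2m$ variables, for a constant $C_2$. We may assume $C_2m<n$, since otherwise Equation 4 is trivial for large enough $C$.

Let $H$ be the set of remaining variables. We make them copies of the switch, a padding device familiar from witness approximation [6, 22]. Specifically, extend $\boldsymbol\Pi$ by charging $1$ whenever a variable in $H$ disagrees with the switch. Also charge $1$ whenever a message bit has label $1$ while the switch is $0$.

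Let $\bar\mu=\frac1{|H|}\sum_{v\in H}\mu_v(1)$. For a random test $q$, define $\boldsymbol\theta_q$ by

$$\boldsymbol\theta_q\cdot\boldsymbol\mu=\frac{\bar\mu}4-\frac1m\sum_{(s,\sigma)\in q}\mu_{\omega_{s,\sigma}}(1)-\boldsymbol\Pi\cdot\boldsymbol\mu.$$

Labelings with positive penalty score at most $-3/4$. By Lemma 2(a), those with zero penalty and switch $1$ score at most $-1/4$. Exactly one labeling has zero penalty and switch $0$. It scores $0$, so it is the unique MAP state, and it labels all of $H$ with $0$.

Let $K$ be the image of $\{\boldsymbol\mu\in\mathcal P:\boldsymbol\Pi\cdot\boldsymbol\mu=0,\ \bar\mu=1\}$ under the map $p_{s,\sigma}=1-\mu_{\omega_{s,\sigma}}(1)$. Then $K$ has size at most $N$, and on this subset of $\mathcal P$ the objective equals $q(p)-3/4$.

Since $\mathcal P$ is an outer bound, the zero-penalty labeling with switch $1$ and message $z$ gives a point $p^z\in K$. It has $p^z_{s,c_s(z)}=1$ for every $s$. By Lemma 2(b),

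$$\mathbb E_q\max_{\boldsymbol\mu\in\mathcal P}\boldsymbol\theta_q\cdot\boldsymbol\mu\ge\frac14-\frac1n.$$

Consistency gives $\boldsymbol\Pi\cdot\boldsymbol\mu\ge0$, and hence $\boldsymbol\theta_q\cdot\boldsymbol\mu\le\bar\mu/4$, throughout $\mathcal P$. The relaxed solution therefore has $\mathbb E_q\bar\mu\ge1-4/n$. Finally,

$$\mathbb E_q[D_1]\ge\frac{|H|}n\,\mathbb E_q\bar\mu\ge1-\frac{C_2m+4}n.\qquad\square$$

### A.4 Proof of Corollary 2

The support of $\mathbb D$ is finite and the MAP states are unique. A large enough multiple of $(1,\boldsymbol\theta^0)$ therefore has zero hinge loss over $\mathcal M$.

Now let $\mathcal P$ be an outer bound of size at most $2^{cn}$, and first suppose $w_0>0$. Evaluate the hinge objective at $\boldsymbol\mu_{\mathcal P}(\boldsymbol\theta'/w_0+\mathbf x)$. Its score term is nonnegative because $\mathbf y(\mathbf x)\in\mathcal P$, so the claim follows from Theorem 1.

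If $w_0\le0$, draw independent inputs $\mathbf x,\mathbf x'$ with labelings $\mathbf y,\mathbf y'$. Optimality of these labelings gives $(\mathbf x-\mathbf x')\cdot(\mathbf y'-\mathbf y)\le0$. Evaluating each hinge objective at the other labeling, we get

$$L_{\rm h}^{\mathcal P}(\mathbf w,\mathbf x)+L_{\rm h}^{\mathcal P}(\mathbf w,\mathbf x')\ge2D_1(\mathbf y',\mathbf y)+w_0(\mathbf x-\mathbf x')\cdot(\mathbf y'-\mathbf y)\ge2D_1(\mathbf y',\mathbf y).$$

Theorem 1, applied to the one-point program $\{\mathbf y'\}$, gives $\mathbb E\,D_1(\mathbf y',\mathbf y)\ge1-1/k-\epsilon$. □

### A.5 Proof of Proposition 1

We use the notation of Appendix A.1. Let $\mathcal P_0$ be the face of the triplet relaxation on which $\boldsymbol\Pi\cdot\boldsymbol\mu=0$. Our program is the image of $\mathcal P_0$ under the map that replaces each output block $\mu_v$ by $\delta\mu_v+(1-\delta)\mathbf 1/k$.

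The penalty has no unary terms on the outputs, and $\boldsymbol\Psi_{\tau-1}$ vanishes on uniform blocks. The image of $\boldsymbol\mu$ therefore scores

$$\boldsymbol\gamma_{\tau,z}\cdot\boldsymbol\mu+\delta\,\boldsymbol\Psi_{\tau-1}\cdot\boldsymbol\mu.$$

There are finitely many inputs and finitely many vertices of $\mathcal P_0$. For small enough $\delta>0$, every maximizer thus maximizes $\boldsymbol\gamma_{\tau,z}$ over $\mathcal P_0$.

Such a point has its message equal to $z$ and flag $\tau$ equal to $1$. Every penalty term vanishes on $\mathcal P_0$, so the other flags are $0$. Proceeding gate by gate, all remaining unary blocks equal those of $\mathbf y^{\tau,z}$. After the map, each block still has its unique largest entry at the correct label. □
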